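# Bivariate Splines over Random Triangulations for Spatial Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares regression of a real response on a random surface, with the slope sought among $C^r$ splines over a quasi-uniform triangulation of size $h$. Suppose that the slope has $\nu$ bounded derivatives and the surface has $q$. On every fixed triangulation, the worst-case bias in prediction has order $h^{\nu+q}$. We show that a Poisson-disk Delaunay triangulation, drawn without looking at the data, improves this to $h^{\nu+q+\theta}$, where $\theta=\min\{1,(\nu+q)/(r+5/2+q)\}$. No random quasi-uniform triangulation has a better order. Even choosing the triangulation with full knowledge of the model gains at most a logarithmic factor in the worst case. Consequently, unpenalized spline least squares never has the minimax rate on a fixed triangulation, and has it on a random one if and only if $\nu\ge r+3$.

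## 1 Introduction

Pollution maps, images and other surfaces are increasingly used to predict a scalar quantity. For a random surface $X$ over a polygonal domain $\mathcal D$, the functional linear model is

$$Y=\langle g,X\rangle+\varepsilon,\qquad \langle g,X\rangle=\int_{\mathcal D}g(x)X(x)\,dx. \tag{1}$$

Guillas and Lai [10] proposed to estimate $g$ by least squares in the space $S_d^r(\triangle)$ of $C^r$ splines of degree $d$ over a triangulation $\triangle$. Their method needs no model for the covariance of $X$. Its squared bias in prediction is

$$\mathcal E(\triangle;g,X)=\min_{s\in S_d^r(\triangle)}E\langle g-s,X\rangle^2. \tag{2}$$

They proved that $\mathcal E=O(h^{2\nu})$ when $\triangle$ has size $h$ and $g$ has $\nu$ derivatives.

Optimal prediction rates for (1) are known for penalized methods. Crambes, Kneip and Sarda [8] obtained them for univariate smoothing splines, and Cai and Yuan [7] for reproducing kernels. See [19] for a recent treatment of discretely observed curves. These rates benefit from the summability of the eigenvalues of the covariance, which the bound of [10] does not exploit.

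The triangulation in (2) is chosen by the user, and only its size and smallest angle enter that bound. We ask what happens if it is drawn at random. Let $\mathcal M$ be the class of pairs $(g,X)$ with $\|g\|_{W^\nu_\infty(\mathcal D)}\le1$ and $\|X\|_{W^q_\infty(\mathcal D)}\le 1$ almost surely. For $q=0$ the surfaces are merely bounded. Put

$$\sigma=r+\frac52,\qquad \theta=\min\Big\{1,\frac{\nu+q}{\sigma+q}\Big\},\qquad \kappa=\nu+q+\theta. \tag{3}$$

The worst case of (2) over $\mathcal M$ has order $h^{2\nu+2q}$ on each fixed quasi-uniform triangulation. We prove that a standard random triangulation $\triangle_h$, with the same order of number of triangles, satisfies

$$\sup_{\mathcal M}E\,\mathcal E(\triangle_h;g,X)\asymp h^{2\kappa},$$

and that this order is the best possible (Theorems 3.1 and 4.2). The exact rates of the empirical estimates follow (Theorem 5.1).

Our approach is to construct a random spline whose *mean* reproduces $g$ at scales far below $h$. This is possible because splines have jumps in their derivatives of order $r+1$, and the edges that carry these jumps take all positions and directions. The fluctuations about the mean then largely cancel in the integral against $X$.

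Several ideas come from earlier work. The cancellation is that of randomized quadrature, due to Bakhvalov [4]; see [17] for a recent use on fixed finite element meshes. Random subspaces for least squares are studied in [13, 20], where they consist of random combinations of a larger set of features. Averaging over random partitions reduces the bias of forests [2], whereas we use a single triangulation. Inverting a mean operator is familiar from random feature expansions, and $r+5/2$ is the Sobolev index associated with planar ridge functions $(\omega\cdot x-t)_+^{r+1}$ in [3, 12]. Random meshes have been used for error estimation [1] and as Bayesian priors [14]. We know of no earlier result showing that a random quasi-uniform triangulation improves the order of (2).

Section 2 collects facts on splines and defines $\triangle_h$. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 treats the empirical estimates.

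## 2 Preliminaries on Bivariate Splines and Random Triangulations

Throughout, $\mathcal D$ is a bounded connected polygonal domain with Lipschitz boundary. We fix integers

$$r\ge0,\qquad d\ge3r+2,\qquad 1\le\nu\le d+1,\qquad 0\le q\le d+1.$$

Let $\mathcal Q(h)$ be the class of triangulations whose triangles have diameter at most $\beta h$ and inradius at least $h/\beta$. Here $\beta$ is any fixed number that is large enough for $\mathcal D$. Constants $c,C>0$ depend only on $\mathcal D,\beta,r,d,\nu,q$, and $h$ is always sufficiently small.

We write $\|\cdot\|$ for the $L_2$ norm, $|f|_{k,p}$ for the $L_p$ norm of the derivatives of order $k$, and $B(z,t)$ for a closed disc. The polynomials of degree at most $k$ form $\mathbf P_k$, with $\mathbf P_{-1}=\{0\}$. Finally, $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $m(D)$ is the Fourier multiplier with symbol $m$.

### 2.1 Local projections

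The following result is due to Davydov and Schumaker [9].

**Theorem 2.1** *Let $\triangle\in\mathcal Q(1)$ triangulate a polygonal domain $\Omega$. Then $S_d^r(\triangle)$ has a basis $\{B_i\}$ with associated triangles $T_i$, each triangle occurring at most $C$ times, such that $\|B_i\|_\infty\le C$ and $T_i\cup\operatorname{supp}B_i$ has diameter at most $C$. The coefficient $\tau_i(s)$ of $B_i$ in a spline $s$ is a Bernstein–Bézier coefficient of $s|_{T_i}$. In particular, $|\tau_i(s)|\le C\|s\|_{L_2(T_i)}$.*

The theorem extends to $\Omega=\mathbf R^2$ by exhaustion and a diagonal argument. Extending $\tau_i$ to $L_2(T_i)$ gives a local operator $Qf=\sum\tau_i(f)B_i$ that reproduces $\mathbf P_d$. Hence, on the plane,

$$\|f-Qf\|_{L_p}\le C|f|_{k,p},\qquad 1\le k\le d+1,\quad p=2,\infty. \tag{4}$$

For $z\in\mathbf R^2$, let $V_z$ be the space of splines supported in $B(z,R)$. We fix a constant $R$ so large that the following two properties hold.

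(a) $B_i\in V_z$ whenever $\operatorname{dist}(z,T_i)\le1$.

(b) If $\Omega=\mathbf R^2$, no nonzero $p\in\mathbf P_q$ is orthogonal to $V_0$.

For (b), take a smooth nonzero $\chi\ge0$ supported in $B(0,1/2)$ and put $s=Q(\chi(\cdot/R)p)$. When $R$ is large, $s\in V_0$, and (4) with $k=1$ gives $\langle p,s\rangle\ge(cR^2-CR)\sup_{B(0,R)}p^2>0$.

Let $\Pi$ and $\Pi_z$ be the orthogonal projections of $L_2(\Omega)$ onto the square integrable splines and onto $V_z$. We localize $\Pi$ by a subspace iteration, in the spirit of [11]. Set

$$N=I-\Pi,\qquad M=\frac1{\pi R^2}\int_{\mathbf R^2}\Pi_z\,dz,\qquad N_k=(I-M)^k.$$

Then $M=\Pi M\Pi$ and $0\le M\le\Pi$. For a square integrable spline $s$, Theorem 2.1 and (a) give

$$\|s\|^2=\sum_i\tau_i(s)\langle B_i,s\rangle\le C\|s\|\Big(\sum_i\langle B_i,s\rangle^2\Big)^{1/2}\le C\|s\|\langle Ms,s\rangle^{1/2}.$$

Thus $M\ge c\Pi$, and so

$$\|N_k-N\|\le e^{-ck}. \tag{5}$$

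On $B(z,1)$, the function $N_kv$ depends only on the values of $v$ and the triangles in $B(z,2Rk+1)$.

Write $\|\cdot\|_z$ for the norm of $L_2(B(z,1)\cap\Omega)$.

**Lemma 2.1** *Let $0\le p\le d+1$, and let $f\in W_\infty^p(\mathbf R^2)\cap L_2(\mathbf R^2)$ satisfy $|f|_{p,\infty}\le1$. Let $f_z$ be $f$ minus its Taylor polynomial of degree $p-1$ at $z$. Then*

$$\|Nf\|_z\le C,\qquad \|Nf-N_kf_z\|_z\le Ce^{-ck}\quad(k\ge0).$$

**Proof.** By (5) and locality,

$$\|(N_{k+1}-N_k)v\|_z\le2e^{-ck}\|v\|_{L_2(B(z,2R(k+1)+1))}. \tag{6}$$

Hence $N_kv$ converges in $\|\cdot\|_z$ for every $v$ of polynomial growth.

The limit is zero for $v\in\mathbf P_d$. This is clear for bounded $\Omega$. On the plane, subtracting the terms $\tau_i(v)B_i$ with $T_i\subset B(z,L)$ does not change the limit. The remainder vanishes on $B(z,L-C)$ and has polynomial growth uniformly in $L$. Now sum (6) and let $L\to\infty$.

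It follows that $N_kf_z\to Nf$. Since $|f_z(x)|\le C|x-z|^p$, summing (6) proves both estimates. ∎

### 2.2 The Poisson-disk triangulation

Throw darts at the plane according to a unit Poisson process in space and time $t>0$. Accept a dart if no previously accepted dart lies within distance 1. The final set $\mathcal V$ of accepted points is 1-separated, and every point of the plane is within distance 1 of it. The construction commutes with rigid motions.

Let $\mathcal A(z,l,t)$ be the event that the darts in $B(z,t)$ determine $\mathcal V\cap B(z,l)$, whatever darts fall outside. Schreiber, Penrose and Yukich [16, Definition 2.1 and Section 3] proved that the radius needed to determine $\mathcal V$ in a unit square has an exponential tail. A union bound gives

$$P(\mathcal A(z,l,t)^c)\le C(1+l)^2e^{-c(t-l)}. \tag{7}$$

The Delaunay triangulation $\mathcal T$ of $\mathcal V$ has edge lengths in $[1,2]$ and angles at least $\pi/6$. Its vertices are in *general position*: given a Lebesgue null set of $k$-tuples, almost surely no $k$-tuple of distinct darts belongs to it. In particular, no two edges are parallel.

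We fit $\mathcal T$ to $\Omega=h^{-1}\mathcal D$ by the concentric circle device of [15]. Delete the points of $\mathcal V$ within distance 2 of $\partial\Omega$. On each side of $\Omega$, insert the points at distances $0,1,2,\dots$ from both ends, leaving a middle gap of length in $[1,3)$. The new set is $c$-separated and has covering radius at most 5 in the plane. Take its Delaunay triangulation, splitting any cocircular cell by the diagonals from its lexicographically first vertex.

A closed disc with a boundary segment as diameter contains no point of the new set except the two endpoints. Indeed, its radius is less than 2, and near a corner all inserted points lie on circles of integer radius about that corner. Thus every boundary segment is a Delaunay edge. The triangles in $\Omega$ therefore form a triangulation $\mathcal T_\Omega\in\mathcal Q(1)$, and we define

$$\triangle_h=h\,\mathcal T_\Omega\in\mathcal Q(h).$$

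The triangles of $\mathcal T$ and of $\mathcal T_\Omega$ in $B(z,l)$ are determined by $\mathcal V\cap B(z,l+10)$. They coincide if $B(z,l+13)\subset\Omega$.

**Lemma 2.2** *Let $F\subset\mathbf R^2$ have finite area, and let $Z_z$, $z\in F$, be a measurable random field. Suppose that for all $z$ and $t\ge0$ there is a function $Z_z^t$ of the darts in $B(z,t)$ with $E(Z_z-Z_z^t)^2\le K^2e^{-ct}$. Then $\operatorname{Var}\int_FZ_z\,dz\le CK^2|F|$.*

**Proof.** The case $t=0$ gives $\operatorname{Var}Z_z\le K^2$. For $t=|z-y|/3$, the variables $Z_z^t$ and $Z_y^t$ are independent. Hence $|\operatorname{Cov}(Z_z,Z_y)|\le3K^2e^{-c|z-y|/6}$, and we integrate over $F\times F$. ∎

## 3 Approximation of Linear Functionals over a Random Triangulation

### 3.1 The mean of the local projections

In this subsection all splines are over $\mathcal T$. Let $W_z$ consist of the elements of $V_z$ orthogonal to $\mathbf P_{q-1}$, and let $\Lambda_z$ be the orthogonal projection onto $W_z$. The dimension of $W_z$ is at most $C$. By (b), $W_0$ contains a spline with a nonzero moment of order $q$.

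For an orthonormal basis $\{\phi_i\}$ of $W_0$, put

$$\mu(\xi)=E\sum_i|\hat\phi_i(\xi)|^2.$$

This function is radial and real analytic. By stationarity, for every Schwartz function $w$,

$$\int_{\mathbf R^2}E\Lambda_zw\,dz=E\sum_i\int\langle w,\phi_i(\cdot-z)\rangle\,\phi_i(\cdot-z)\,dz=\mu(D)w. \tag{8}$$

To invert $\mu(D)$ we need two lemmas. The first is a spline version of the average decay of Fourier transforms of polygons (cf. [6]).

**Lemma 3.1** *Let $\phi\in S_{d+2}^r(\mathcal T)$ be supported in $B(0,R+1)$, with $\|\phi\|=1$. Then*

$$\rho^{2\sigma}\int_{|\omega|=1}|\hat\phi(\rho\omega)|^2d\omega\le C\qquad(\rho>0).$$

*If $\phi\notin C^{r+1}$, the left side has a positive limit as $\rho\to\infty$.*

**Proof.** We may assume $\rho\ge2$. For an edge $e$ with unit tangent $t_e$ and normal $n_e$, let $J_e$ be the jump of the normal derivative of order $r+1$. Differentiate $\phi$ as a distribution $r+2$ times in the direction $\omega$. The result is a sum of measures on the edges and a piecewise polynomial. The Fourier transform of the latter is $O(1/\rho)$ by the divergence theorem. Thus

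$$(i\rho)^{r+2}\hat\phi(\rho\omega)=\sum_e(\omega\cdot n_e)^{r+2}I_e+O(1/\rho),\qquad I_e=\int_eJ_e(x)\exp(-i\rho\,\omega\cdot x)\,ds.$$

Integration by parts gives $|I_e|\le C(1+\rho|\omega\cdot t_e|)^{-1}$. Hence $\int|I_e|^2d\omega\le C/\rho$, which proves the upper bound.

Distinct edges are not parallel, so $\int|I_eI_{e'}|\,d\omega=O_\phi(\rho^{-2}\log\rho)$ for $e\ne e'$. In the diagonal terms, substitute $v=\rho\,\omega\cdot t_e$ and use Plancherel's theorem on the line. The limit is $4\pi\sum_e\int_eJ_e^2\,ds$, which is positive unless $\phi\in C^{r+1}$. ∎

For a rotation $O$, write $\phi^O=\phi\circ O^{-1}$, and let $dO$ be the uniform probability on rotations. Let $\phi\in S_d^r(\mathcal T)$ have norm one and support in $B(0,R+1)$. Applying the lemma to the products of $\phi$ with monomials of degree at most two gives

$$\int|D^\alpha\widehat{\phi^O}(\xi)|^2dO\le C|\xi|^{-2\sigma},\qquad|\alpha|\le2. \tag{9}$$

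**Lemma 3.2** *We have $\mu(\xi)=|\xi|^{2q}\tilde\mu(\xi)$ with $\tilde\mu$ smooth and positive on $\mathbf R^2$. Moreover, $|D^\alpha(1/\mu)(\xi)|\le C|\xi|^{2\sigma}$ for $|\xi|\ge1/2$ and $|\alpha|\le2$.*

**Proof.** The vanishing moments give $\mu\le C|\xi|^{2q}$. The nonzero moment of order $q$, averaging over circles, and Fatou's lemma give $\liminf_{\xi\to0}|\xi|^{-2q}\mu>0$. Since $\mu$ is a power series in $|\xi|^2$, the function $\tilde\mu$ is smooth and $\tilde\mu(0)>0$.

Now fix $\rho>0$. Consider a finite set of triangles of a given combinatorial type, with vertex list $y$. Let $W(y)$ be the space of $C^r$ functions that are in $\mathbf P_d$ on each triangle, vanish elsewhere, and are orthogonal to $\mathbf P_{q-1}$. Call $y$ exceptional if $W(y)\neq\{0\}$ and the Fourier transforms of all its elements vanish on $|\xi|=\rho$.

The space $W(ty)$ is a dilate of $W(y)$. For $0\ne\phi\in W(y)$, the function $t\mapsto\int|\hat\phi(t\rho\omega)|^2d\omega$ is analytic and not identically zero. So every ray contains at most countably many exceptional lists, and these lists form a null set. By general position, $\mu>0$ on $|\xi|=\rho$.

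Finally, a nonzero element of $W_0$ lies in $C^k\setminus C^{k+1}$ for some $r\le k<d$. One of its derivatives of order $k-r$ lies in $W_0\setminus C^{r+1}$. Lemma 3.1 and Fatou's lemma yield $\liminf_{|\xi|\to\infty}|\xi|^{2\sigma}\mu>0$. Hence $\mu\ge c|\xi|^{-2\sigma}$ for $|\xi|\ge1/2$. Since $\mu=E\sum_i\int|\widehat{\phi_i^O}|^2dO$, estimate (9) gives $|D^\alpha\mu|\le C|\xi|^{-2\sigma}$. The quotient rule finishes the proof. ∎

The operator $EN$ commutes with rigid motions, so $EN=a(D)$ with $a$ radial. By (5), $\|1_T\Pi1_{T'}\|\le Ce^{-c\operatorname{dist}(T,T')}$ for any triangles $T,T'$. The kernel of $\Pi$ is a polynomial of bounded degree on $T\times T'$, so it obeys the same bound pointwise. Therefore $a$ is real analytic. By (4),

$$0\le\langle a(D)f,f\rangle=E\|Nf\|^2\le C|f|_{d+1,2}^2 .$$

It follows that

$$a(\xi)=|\xi|^{2d+2}\tilde a(\xi)\quad\text{with }\tilde a\text{ smooth}. \tag{10}$$

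### 3.2 A nearly unbiased random spline

Let $g$ and $u$ belong to the unit balls of $W_\infty^\nu(\mathcal D)$ and $W_\infty^q(\mathcal D)$. Extend them to compactly supported functions on the plane with norms at most $C$, and set

$$G(x)=h^{-\nu}g(hx),\qquad U(x)=h^{-q}u(hx).$$

Then $|G|_{\nu,\infty}\le C$ and $|U|_{q,\infty}\le C$. The spline that we construct will not depend on $u$.

Take a Littlewood–Paley decomposition $G=\sum_{j\ge0}G_j$. Here $\hat G_0$ is supported in $|\xi|\le2$ and $|G_0|_{\nu,\infty}\le C$. For $j\ge1$, $\hat G_j$ is supported in $2^{j-1}\le|\xi|\le2^{j+1}$ and $\|G_j\|_\infty\le C2^{-j\nu}$. For an integer $J\ge 1$ to be chosen, define Schwartz functions by

$$\hat w_0=\frac{a\hat G_0}{\mu},\qquad \hat w_j=\frac{\hat G_j}{\mu}\quad(j\ge1),\qquad w=\sum_{j=0}^Jw_j,$$

and put $A=\sum_{j=0}^J2^{j(\sigma-\nu)}$. By (8),

$$\int_{\mathbf R^2}E\Lambda_zw\,dz=ENG_0+\sum_{j=1}^JG_j. \tag{11}$$

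For $|\alpha|=q$, the transform of $D^\alpha w_0$ is $(i\xi)^\alpha|\xi|^{2d+2-2q}(\tilde a/\tilde\mu)\hat G_0$. The polynomial factor is homogeneous of degree $2d+2-q\ge\nu$. So $D^\alpha w_0$ is a sum of convolutions of fixed Schwartz functions with derivatives of $G_0$ of order $\nu$. Hence

$$|w_0|_{q,\infty}\le C. \tag{12}$$

**Lemma 3.3** *For all $z$ and $t\ge0$,*

$$E\|\Lambda_zw\|^2\le CA^2,\qquad E\big(\|\Lambda_zw\|^2\,1_{\mathcal A(z,R+10,t)^c}\big)\le CA^2e^{-ct}.$$

**Proof.** By translation we may take $z=0$. Let $\phi\in S_d^r(\mathcal T)$ have norm one, be supported in $B(0,R+1)$, and be orthogonal to $\mathbf P_{q-1}$. We claim that

$$\int\!\!\int_{|y|\le1}\langle w_j,\phi^O(\cdot-y)\rangle^2\,dy\,dO\le C4^{j(\sigma-\nu)}. \tag{13}$$

For $j=0$ this follows from (12) and the vanishing moments.

For $j\ge1$, the inner product, as a function of $y$, has Fourier transform $m_O\hat G_j$, where

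$$m_O(\xi)=\chi(2^{-j}\xi)\,\overline{\widehat{\phi^O}(\xi)}\big/\mu(\xi).$$

Here $\chi$ is smooth, equals one on $1/2\le|\xi|\le2$, and is supported in $1/4\le|\xi|\le4$. Regard $m$ as a function of $\xi$ with values in $L_2(dO)$. By (9) and Lemma 3.2, it is bounded by $C2^{j\sigma}$ together with its first and second derivatives. By the Leibniz rule and duality, multiplication by $m$ maps the Sobolev space $H^{-2}$ into the $L_2(dO)$-valued $H^{-2}$ with norm at most $C2^{j\sigma}$. After Fourier transformation this reads

$$\int\!\!\int\frac{\langle w_j,\phi^O(\cdot-y)\rangle^2}{(1+|y|^2)^2}\,dy\,dO\le C4^{j\sigma}\int\frac{G_j(y)^2}{(1+|y|^2)^2}\,dy\le C4^{j(\sigma-\nu)},$$

which proves (13).

Now move all darts by $x\mapsto Ox+y$, with $O$ uniform and $y$ uniform in $B(0,1)$, independently of each other and of the darts. The law of the darts is unchanged. For the moved darts,

$$\|\Lambda_0w\|^2\le\sum_i\langle w,\phi_i^O(\cdot-y)\rangle^2,$$

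where $\{\phi_i\}$ is an orthonormal basis of the original splines that are supported in $B(0,R+1)$ and orthogonal to $\mathbf P_{q-1}$. By (13) and Minkowski's inequality, the conditional mean of this sum given the original darts is at most $CA^2$. This proves the first estimate, and the second for $t<1$.

For $t\ge1$, the moved darts can violate $\mathcal A(0,R+10,t)$ only if the original darts violate $\mathcal A(0,R+11,t-1)$. The conditional bound and (7) give the second estimate. ∎

A superscript $\Omega$ will indicate operators for $\mathcal T_\Omega$, and inner products with $U$ are now taken over $\Omega$. Let $\Omega'=\{z:B(z,R+13)\subset\Omega\}$, and define

$$S^*=\Pi^\Omega G_0+\int_{\Omega'}\Lambda_zw\,dz\ \in S_d^r(\mathcal T_\Omega).$$

*The variance.* We have

$$\langle S^*,U\rangle=\langle G_0,U\rangle-\int Z_z\,dz+\int_{\Omega'}\langle\Lambda_zw,U\rangle\,dz,$$

where

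$$Z_z=\frac1\pi\int_{B(z,1)\cap\Omega}(N^\Omega G_0)(N^\Omega U).$$

Both integrals in $z$ are over sets of area $O(h^{-2})$.

To form $Z_z^t$, replace the two factors by $N_k^\Omega(G_0)_z$ and $N_k^\Omega U_z$, with $k=\lfloor t/(4R)\rfloor$. Then multiply by the indicator of $\mathcal A(z,t/2+11,t)$. By Lemma 2.1 and (7), the hypothesis of Lemma 2.2 holds with $K=C$.

In the last integral, the vanishing moments give $|\langle\Lambda_zw,U\rangle|\le C\|\Lambda_zw\|$. We approximate the integrand by its product with the indicator of $\mathcal A(z,R+10,t)$. By Lemma 3.3, the hypothesis of Lemma 2.2 holds with $K=CA$. Altogether,

$$\operatorname{Var}\langle S^*,U\rangle\le CA^2h^{-2}. \tag{14}$$

*The bias.* By (11), on $\Omega$,

$$G-ES^*=\sum_{j>J}G_j+E(N^\Omega-N)G_0+\int_{\mathbf R^2\setminus\Omega'}E\Lambda_yw\,dy. \tag{15}$$

The operators $N_k^\Omega$ and $N_k$ give the same values on $B(z,1)$ when $B(z,2Rk+14)\subset\Omega$. By Lemma 2.1, the second term therefore has $\|\cdot\|_z$ norm at most $Ce^{-c\operatorname{dist}(z,\partial\Omega)}$. The third term is supported within distance $2R+13$ of $\partial\Omega$, and its $\|\cdot\|_z$ norm is at most $CA$ by Lemma 3.3.

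The first term equals $\sum_{|\alpha|=q}D^\alpha H_\alpha$, where

$$H_\alpha=\frac{q!}{\alpha!}\sum_{j>J}D^\alpha(D_1^2+D_2^2)^{-q}G_j,\qquad |H_\alpha|_{k,\infty}\le C2^{-J(\nu+q-k)}\quad(0\le k\le q).$$

Choose $\chi_\Omega\in C_c^\infty(\Omega)$, equal to one at distance at least 1 from $\partial\Omega$, with derivatives up to order $q$ bounded by $C$. Put $b_0=\sum_\alpha D^\alpha(\chi_\Omega H_\alpha)$. Integration by parts gives

$$|\langle b_0,U\rangle|\le Ch^{-2}2^{-J(\nu+q)}. \tag{16}$$

The first term of (15) differs from $b_0$ by a function bounded by $C$ and supported within distance 1 of $\partial\Omega$. So the deterministic function $b=G-ES^*-b_0$ satisfies $\|b\|_z\le CAe^{-c\operatorname{dist}(z,\partial\Omega)}$. Since $\partial\Omega$ has length $O(1/h)$, Lemma 2.1 gives

$$|\langle b,N^\Omega U\rangle|\le\frac1\pi\int\|b\|_z\|N^\Omega U\|_z\,dz\le CAh^{-1}. \tag{17}$$

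*The final spline.* Let $S=S^*+\Pi^\Omega b$. Then

$$G-S=b_0+N^\Omega b-(S^*-ES^*).$$

The function $s(x)=h^\nu S(x/h)$ belongs to $S_d^r(\triangle_h)$, and $\langle g-s,u\rangle=h^{\nu+q+2}\langle G-S,U\rangle$. From (14), (16) and (17),

$$\big(E\langle g-s,u\rangle^2\big)^{1/2}\le Ch^{\nu+q}\big(2^{-J(\nu+q)}+Ah\big).$$

Choose $2^J\asymp h^{-1/(\sigma+q)}$. As $\nu$ is an integer, $\nu\ne\sigma$. If $\nu>\sigma$, then $A\le C$. If $\nu<\sigma$, then $A\le C2^{J(\sigma-\nu)}$. In both cases the bracket is at most $Ch^\theta$. Since $s$ does not depend on $u$, we may integrate over the law of $X$. This establishes our main result.

**Theorem 3.1** *Suppose that $g\in W_\infty^\nu(\mathcal D)$ and $E\|X\|^2_{W_\infty^q(\mathcal D)}<\infty$. Then the Poisson-disk triangulation satisfies*

$$E\,\mathcal E(\triangle_h;g,X)\le Ch^{2\kappa}\,\|g\|_{W_\infty^\nu(\mathcal D)}^2\,E\|X\|_{W_\infty^q(\mathcal D)}^2,$$

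*with $\kappa$ given by (3).*

## 4 Limits of Approximation over Quasi-uniform Triangulations

From now on, triangulations are of $\mathcal D$, and $\Pi$ is the $L_2(\mathcal D)$ projection onto $S_d^r(\triangle)$. By Theorem 2.1, this space has dimension $m\asymp h^{-2}$ for $\triangle\in\mathcal Q(h)$. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ orthogonal to $\mathbf P_d$. A *copy* of a function is obtained by translating and dilating its argument.

We begin with a fixed $\triangle\in\mathcal Q(h)$. By Lemma 2.1 and scaling, every $(g,X)\in\mathcal M$ satisfies

$$|\langle g-\Pi g,X\rangle|\le\|g-\Pi g\|\,\|X-\Pi X\|\le Ch^{\nu+q}.$$

Conversely, place a copy of $\psi$ on a square of side $h/\beta$ in each triangle, and let $u$ be the sum of the copies. Then $\|u\|\asymp1$, and $u$ is orthogonal to all splines. For a small constant $c_0$, the pair $g=c_0h^\nu u$, $X=c_0h^qu$ lies in $\mathcal M$ and has $\mathcal E\ge ch^{2\nu+2q}$. We record the conclusion.

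**Theorem 4.1** *For every $\triangle\in\mathcal Q(h)$, we have $\sup_{\mathcal M}\mathcal E(\triangle;g,X)\asymp h^{2\nu+2q}$.*

Next we construct pairs that do not depend on the triangulation. Take a square grid with cells of side $\delta h$. The constant $\delta$ is so small that every triangle of every $\triangle\in\mathcal Q(h)$ contains a $(d+1)\times(d+1)$ block of cells. There are $K\asymp h^{-2}$ cells contained in $\mathcal D$.

In the lower left quarter of the $k$th cell, place a copy $\eta_k$ of a fixed nonzero $\eta\in C_c^\infty((0,1)^2)$ with $\eta\ge0$. Convolution with $\eta$ is injective on $\mathbf P_d$, and a polynomial in $\mathbf P_d$ is determined by its values on a $(d+1)\times(d+1)$ grid. Equivalence of norms on $\mathbf P_d$, applied triangle by triangle, gives

$$\sum_k\langle s,\eta_k\rangle^2\ge ch^2\|s\|^2,\qquad s\in S_d^r(\triangle). \tag{18}$$

For an integer $\lambda\ge1$, divide the upper right quarter of each cell into $\lambda^2$ squares of side $\ell=\delta h/(2\lambda)$. Place a copy $\psi_i$ of $\psi$ on each square. Then $\langle s,\psi_i\rangle=0$ unless the square meets an edge, and each edge meets at most $C\lambda$ squares.

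Suppose that the square meets the edge $e$. Since $s\in W_\infty^{r+1}$, Taylor's formula and the inverse inequality for polynomials give

$$|\langle s,\psi_i\rangle|\le C\ell^{r+3}h^{-r-2}\|s\|_{L_2(\mathcal D_e)},$$

where $\mathcal D_e$ is the part of $\mathcal D$ within distance $Ch$ of $e$. Squaring and summing,

$$\sum_i\langle s,\psi_i\rangle^2\le Ch^2\lambda^{-2\sigma}\|s\|^2. \tag{19}$$

For signs $\epsilon_i=\pm1$, let $u=\sum\epsilon_i\psi_i$, so that $\|u\|\asymp1$. With independent uniform random signs $\zeta_k$, define a pair in $\mathcal M$ by

$$g=c_0\ell^\nu u,\qquad X=\begin{cases}c_0\ell^qu&\text{with probability }1/2,\\ c_0h^q\sum_k\zeta_k\eta_k&\text{with probability }1/2.\end{cases} \tag{20}$$

The supports of $g$ and $\eta_k$ are disjoint, so (18) gives

$$E\langle g-s,X\rangle^2\ge c\,\ell^{2q}\langle g-s,u\rangle^2+c\,h^{2q+2}\|s\|^2.$$

Either $\langle s,u\rangle\le\langle g,u\rangle/2$, or $\|s\|\,\|\Pi u\|\ge c\ell^\nu$. Therefore

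$$\mathcal E(\triangle;g,X)\ge c\Big(\frac h\lambda\Big)^{2\nu+2q}\min\Big\{1,\frac{h^2\lambda^{2q}}{\|\Pi u\|^2}\Big\}. \tag{21}$$

**Theorem 4.2** *(i) For every random triangulation $\triangle$ with values in $\mathcal Q(h)$, some pair of the form (20) satisfies $E\,\mathcal E(\triangle;g,X)\ge ch^{2\kappa}$.*

*(ii) For each $h$ there is a pair $(g,X)\in\mathcal M$ such that*

$$\inf_{\triangle\in\mathcal Q(h)}\mathcal E(\triangle;g,X)\ge\begin{cases}ch^{2\kappa},&\nu\ge r+3,\\ ch^{2\kappa}(\log(1/h))^{-\theta},&\nu\le r+2.\end{cases}$$

**Proof.** If $\nu\ge r+3$, then $\theta=1$. Both parts follow from (21) with $\lambda=1$, because $\|\Pi u\|\le C$.

Let $\nu\le r+2$, and choose the signs $\epsilon_i$ independently and uniformly. Summing (19) over an orthonormal basis of the splines gives $E_\epsilon\|\Pi u\|^2\le C\lambda^{-2\sigma}$ for each $\triangle$. Take $\lambda=\lceil h^{-1/(\sigma+q)}\rceil$. By Markov's inequality, $\|\Pi u\|\le Ch\lambda^q$ with probability at least $1/2$. Then (21) gives $E_\epsilon\mathcal E\ge ch^{2\kappa}$ for each $\triangle$, and Fubini's theorem proves (i).

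For (ii), let $L=\log(1/h)$, and let $\Sigma$ be the set of splines of norm one over all $\triangle\in\mathcal Q(h)$. An element of $\Sigma$ is described by the vertices and monomial coefficients of at most $Ch^{-2}$ triangles. All these numbers are bounded by $Ch^{-d-1}$. Two elements whose descriptions agree to within a sufficiently high fixed power of $h$ differ by at most $h$ in $L_1$. Thus $\Sigma$ contains an $h$-net in $L_1$ with at most $\exp(Ch^{-2}L)$ elements.

By (19) and Hoeffding's lemma, each $\langle s,u\rangle$ with $s\in\Sigma$ is sub-Gaussian with variance parameter $Ch^2\lambda^{-2\sigma}$. Since $\|u\|_\infty\le C$, the maximal inequality over the net gives

$$E_\epsilon\sup_{\triangle}\|\Pi u\|=E_\epsilon\sup_{s\in\Sigma}\langle s,u\rangle\le C\lambda^{-\sigma}\sqrt L+Ch.$$

For $\lambda=\lceil(\sqrt L/h)^{1/(\sigma+q)}\rceil$, the right side is at most $Ch\lambda^q$. Fix signs for which the supremum obeys this bound, and apply (21). ∎

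## 5 Convergence Rates of the Empirical Estimates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), with standard normal noise independent of the surfaces. As in [8], we measure the error in the empirical prediction seminorm. Set

$$\|f\|_n^2=\frac1n\sum_{i=1}^n\langle f,X_i\rangle^2,\qquad \mathcal R_n(\hat g)=\sup_{\mathcal M}E\|\hat g-g\|_n^2.$$

Let $\triangle\in\mathcal Q(h)$ be independent of the data, with $h$ nonrandom. The unpenalized estimate $\widehat S_\triangle$ of [10] is a minimizer of $\sum_i(Y_i-\langle s,X_i\rangle)^2$ over $S_d^r(\triangle)$. All minimizers have the same fitted values. If $\hat m\le m$ is the rank of the design matrix, then

$$E\|\widehat S_\triangle-g\|_n^2=E\min_s\|g-s\|_n^2+\frac{E\hat m}n\le E\,\mathcal E(\triangle;g,X)+\frac C{nh^2}. \tag{22}$$

**Theorem 5.1** *As $n\to\infty$, the infimum of $\mathcal R_n$ has the exact order*

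*(i) $n^{-(\nu+q)/(\nu+q+1)}$ over the estimates $\widehat S_\triangle$ with any $h$ and any nonrandom $\triangle\in\mathcal Q(h)$;*

*(ii) $n^{-\kappa/(\kappa+1)}$ over the estimates $\widehat S_\triangle$ with any $h$ and any random $\triangle\in\mathcal Q(h)$ independent of the data;*

*(iii) $n^{-(\nu+q+1)/(\nu+q+2)}$ over all estimators.*

*The order in (ii) is attained by $\triangle_h$ with $h\asymp n^{-1/(2\kappa+2)}$. It equals the minimax order (iii) if and only if $\nu\ge r+3$.*

**Proof.** The upper bounds in (i) and (ii) follow from (22) and Theorems 4.1 and 3.1.

For the lower bounds, consider the design (20). By (18), the functionals $\langle\cdot,\eta_k\rangle$ span the dual of the spline space. A uniform sign vector lies in a given proper subspace with probability at most $1/2$. So each observation increases the rank with conditional probability at least $1/4$, until the rank is $m$. Hence $E\hat m\ge c\min\{n,m\}$, and

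$$\mathcal R_n(\widehat S_\triangle)\ge c\min\{1,(nh^2)^{-1}\}. \tag{23}$$

For nonrandom $\triangle$, the surface used for Theorem 4.1 is nonrandom. Thus $\mathcal R_n\ge ch^{2\nu+2q}$ as well, and (i) follows.

Let $\mathcal G$ be the event that at least $n/4$ surfaces are of the first kind in (20), and the sign vectors of the others satisfy $\sum\zeta\zeta^T\ge(n/4)I$. The least singular value of an $n'\times K$ random sign matrix is at least $\sqrt{n'}-C(\sqrt K+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.6.1]. Hence $P(\mathcal G)\ge1/2$ if $n\ge C_1K$, for a large constant $C_1$.

On $\mathcal G$ we have $\|f\|_n^2\ge\frac12E\langle f,X\rangle^2$ for every $f$. Since $\mathcal G$ is independent of $\triangle$, Theorem 4.2(i) gives $\mathcal R_n\ge ch^{2\kappa}$ when $n\ge C_1K$. When $n<C_1K$, (23) gives $\mathcal R_n\ge c$. Together with (23), these bounds prove (ii).

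For the lower bound in (iii), keep this design with $\lambda=1$ and $h=n^{-1/(2\nu+2q+4)}$. Then $K=o(n)$. Take $g=c_0h^\nu\sum\epsilon_k\eta_k$ with unknown signs $\epsilon_k$. For surfaces of the first kind, $\langle g,X\rangle=0$. For those of the second kind,

$$\langle g,X\rangle=\tau\sum_k\epsilon_k\zeta_k,\qquad \tau\asymp h^{\nu+q+2}=n^{-1/2}.$$

On $\mathcal G$, the loss of any $\hat g$ is at least $\frac14\sum_k(c_0h^q\langle\hat g,\eta_k\rangle-\tau\epsilon_k)^2$. Given the design, changing one sign produces a Kullback–Leibler divergence of at most $2n\tau^2\le C$. Assouad's lemma therefore gives $\mathcal R_n\ge cK\tau^2$, which has the required order.

The upper bound in (iii) adapts the eigenvalue argument of [8]. With the same $h$, fix $\triangle\in\mathcal Q(h)$. The empirical second moment operator of the residuals $X_i-\Pi X_i$ has trace at most $Ch^{2q}$. Its $(m+1)$st eigenvalue is therefore at most $Ch^{2q+2}$. Enlarge the spline space by its first $m$ eigenfunctions.

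Let $f$ be $g$ minus its $L_2$ projection onto the enlarged space. Then $\|f\|_n^2\le Ch^{2q+2}\|f\|^2\le Ch^{2\nu+2q+2}$. Least squares in this space has risk at most $Ch^{2\nu+2q+2}+2m/n$, which again has the required order. ∎

As an example, take the space $S_5^1(\triangle)$ used in the simulations of [10], with surfaces that are only bounded.

Table 1: Exponents $\gamma$ of the risk $n^{-\gamma}$ for $r=1$, $d=5$ and $q=0$.

| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| fixed triangulation | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| random triangulation | 9/16 | 18/25 | 27/34 | 5/6 | 6/7 | 7/8 |
| minimax | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 |

The gain persists when predicting from a new surface. For a bounded regression function and bounded noise variance, truncated least squares in an $m$-dimensional space has excess risk at most eight times the squared approximation error plus $Cm(1+\log n)/n$ [5, Theorem 11.3]. Truncate $\langle\widehat S_{\triangle_h},X\rangle$ at $\pm|\mathcal D|$ and take $h\asymp(\log n/n)^{1/(2\kappa+2)}$. By Theorem 3.1, the excess risk is $O((\log n/n)^{\kappa/(\kappa+1)})$, uniformly over $\mathcal M$.

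All these results concern fully observed surfaces. We have not treated discrete observations, and we do not know whether the logarithm in Theorem 4.2(ii) can be removed.

## References

[1] Abdulle, A. and Garegnani, G., A probabilistic finite element method based on random meshes: a posteriori error estimators and Bayesian inverse problems, Comput. Methods Appl. Mech. Engrg. 384 (2021), 113961.

[2] Arlot, S. and Genuer, R., Analysis of purely random forests bias, arXiv:1407.3939.

[3] Bach, F., Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. 18 (2017), no. 19.

[4] Bakhvalov, N. S., On the approximate calculation of multiple integrals (1959), English translation in J. Complexity 31 (2015), 502–516.

[5] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H., *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[6] Brandolini, L., Colzani, L. and Travaglini, G., Average decay of Fourier transforms and integer points in polyhedra, Ark. Mat. 35 (1997), 253–275.

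[7] Cai, T. T. and Yuan, M., Minimax and adaptive prediction for functional linear regression, J. Amer. Statist. Assoc. 107 (2012), 1201–1216.

[8] Crambes, C., Kneip, A. and Sarda, P., Smoothing splines estimators for functional linear regression, Ann. Statist. 37 (2009), 35–72.

[9] Davydov, O. and Schumaker, L. L., On stable local bases for bivariate polynomial spline spaces, Constr. Approx. 18 (2002), 87–116.

[10] Guillas, S. and Lai, M.-J., Bivariate splines for spatial functional regression models, J. Nonparametr. Stat. 22 (2010), 477–497.

[11] Kornhuber, R., Peterseim, D. and Yserentant, H., An analysis of a class of variational multiscale methods based on subspace decomposition, Math. Comp. 87 (2018), 2765–2774.

[12] Liu, X., Mao, T. and Xu, J., Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351.

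[13] Maillard, O.-A. and Munos, R., Linear regression with random projections, J. Mach. Learn. Res. 13 (2012), 2735–2772.

[14] Pyeon, S., Lim, S. and Jeong, S., Bayesian triangulation splines: spatial adaptation on irregular domains, arXiv:2606.12296.

[15] Ruppert, J., A Delaunay refinement algorithm for quality 2-dimensional mesh generation, J. Algorithms 18 (1995), 548–585.

[16] Schreiber, T., Penrose, M. D. and Yukich, J. E., Gaussian limits for multidimensional random sequential packing at saturation, Comm. Math. Phys. 272 (2007), 167–183; extended version, arXiv:math/0610680.

[17] Storn, J., Randomized projection operators onto piecewise polynomial spaces, arXiv:2602.04490.

[18] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] Yan, S. and Yao, F., Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality, arXiv:2608.25468.

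[20] Yang, Y., Pilanci, M. and Wainwright, M. J., Randomized sketches for kernels: fast and optimal nonparametric regression, Ann. Statist. 45 (2017), 991–1023.
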